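# On the Price of Noise in Eliciting Read-Once Preferences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preferences given by a read-once formula over SUM and MAX gates can be elicited exactly with value queries. Real preferences will at best be close to such a formula. Zinkevich, Blum and Sandholm showed that a valuation on $n$ items that is within $\delta$ of one can be learned to within $O(\delta n)$ on every bundle. For nearly additive valuations, the best error attainable with polynomially many queries is known to be about $\delta\sqrt n$. We determine it for read-once formulas: up to logarithmic factors, it is $\delta n^{3/4}$. The upper bound is deterministic and holds for any depth and any weights. It bounds the number of queries, not the computation between them. The lower bound holds for randomized algorithms and formulas of depth five. We also show that nearly linear error is unavoidable if the queries are fixed in advance, or if the formula may contain one ALL gate.

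**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Economics, Theory

**Keywords:** preference elicitation, value queries, read-once formulas, noise

## 1. INTRODUCTION

An agent that shops or bids for a person must find out what bundles of items are worth to her. The simplest tool is a *value query*, which names a bundle and asks for its worth. Since $n$ items form $2^n$ bundles, the agent can ask about very few of them and must infer the rest from some structural assumption.

Zinkevich, Blum and Sandholm [11] proposed *read-once formulas* for this purpose. Such a formula is a tree with one leaf per item. A leaf outputs its item's nonnegative weight if the item is in the bundle, and zero otherwise. A SUM gate adds its inputs and a MAX gate takes the largest. An ALL gate adds its inputs if all are positive, and outputs zero otherwise. They showed that these formulas can be elicited exactly.

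Now suppose that a traveler's valuation follows a formula only to within ten dollars. Her agent cannot tell from one answer whether a five-dollar excursion adds anything to a tour. A bundle may contain many such excursions, so small doubts can add up to a large mistake. How large must the mistake be?

For a valuation within $\delta$ of a read-once formula over $\{\mathrm{SUM},\mathrm{MAX}\}$, Theorem 7 of [11] achieves error $6\delta|S|+\delta$ on a bundle $S$. We know of no later improvement. The case of a single SUM gate has since been settled. Chierichetti, Das, Dasgupta and Kumar [3] achieve error $O(\delta\sqrt n)$ and show that polynomially many queries cannot do better, apart from a logarithmic factor. Feige, Feldman and Talgam-Cohen [5] achieve this error with $O(n)$ queries fixed in advance. Learning larger classes on every bundle has been studied with exact answers and multiplicative error [1, 6], which does not give additive guarantees of this kind. So the known bounds for read-once formulas were about $\delta\sqrt n$ and $\delta n$.

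We show that the answer is $\delta n^{3/4}$, up to logarithmic factors. We begin with a formula that hides this much value from any algorithm making polynomially many queries. It combines two secrets, one among cheap items and one among expensive items, each of which obstructs the search for the other.

We then prove the matching upper bound. Its main tool is a stability property: two read-once formulas that nearly agree on a random bundle also nearly agree on the *marginal* values of most items, even items worth much less than the noise. The algorithm makes polynomially many queries but may use exponential time to choose them.

Two features of the upper bound are necessary. It must be adaptive: among algorithms that fix their queries in advance, that of [11] is optimal up to logarithmic factors. It must also exclude ALL gates, since one such gate forces nearly linear error.

## 2. HIDING VALUE IN THE NOISE

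A valuation $\varphi$ is a *$\delta$-approximation* of $f$ if $|\varphi(S)-f(S)|\le\delta$ for all bundles $S$. An algorithm knows $\delta$, queries $\varphi$, and outputs a function $h$. Its *error* is $\max_S|h(S)-\varphi(S)|$. By scaling, each proof may choose its own $\delta>0$. We take $n$ to be large throughout.

The lower bounds use a standard hiding argument, as in [3, 6].

**LEMMA 1.** *Let $f$ be a random formula and $r$ a fixed function. Suppose that*

1. *for every fixed $S$, $\Pr[|f(S)-r(S)|>\delta]\le n^{-\omega(1)}$, and*
2. *with probability $1-o(1)$, two independent copies of $f$ differ by more than $2D$ on some bundle.*

*Then every randomized algorithm with polynomially many queries has error at least $D-\delta$, with probability $1-o(1)$, on a $\delta$-approximation of some such $f$.*

PROOF. Let $\varphi$ equal $r$ wherever $|f-r|\le\delta$, and $f$ elsewhere. Fix the algorithm's coins and let $h$ be its output on $r$. By the first condition, it also outputs $h$ on $\varphi$ with probability $1-o(1)$. If $h$ is everywhere within $D$ of $f$ with probability $P$, the second condition gives $P^2=o(1)$. Now average over the coins. □

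Two easy cases come first.

**PROPOSITION 1.** *With polynomially many queries, error $\Omega(\delta n/\log^2 n)$ occurs with probability at least $1/2-o(1)$ on some instance, if either (a) the formula may contain one* ALL *gate, or (b) the queries are nonadaptive.*

PROOF. Let $\delta=\lceil\log^2n\rceil$. For (a), choose a random set $K$ of $\delta$ items. Let $f$ be the MAX of a SUM of the other items, with unit weights, and an ALL of $K$, with total weight $n/2$. Then $f(S)$ is within $\delta$ of $|S|$ unless $K\subseteq S$ and $|S|<n/2$, which has probability at most $2^{-\delta}$. Since $f(K)=n/2$, Lemma 1 applies with $D=n/5$.

For (b), choose a uniformly random set $A$. Let $f_0(S)=|S\cap A|$ and $f_1(S)=\max(|S\cap A|,|S\setminus A|/4)$. By a Chernoff bound, they differ by more than $\delta$ on a fixed $S$ with probability $n^{-\omega(1)}$. So queries fixed in advance almost never distinguish $f_0$ from the valuation that equals $f_0$ where $|f_0-f_1|\le\delta$ and $f_1$ elsewhere. On the complement of $A$, these differ by about $n/8$. □

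**THEOREM 1.** *Every randomized algorithm with polynomially many value queries has error $\Omega(\delta n^{3/4}/\log^2n)$, with probability $1-o(1)$, on a $\delta$-approximation of some read-once formula over $\{\mathrm{SUM},\mathrm{MAX}\}$.*

PROOF. Let $k=\lfloor(n/2)^{1/4}\rfloor$, $d=\lceil\log n\rceil$ and $\delta=d^2$. There are $k^2$ cities, each with $k^2$ tours and $k^2$ excursions. Any other items have weight zero.

Excursions have weight 1. Tours have weight $k$, except for one uniformly random *special* tour $t$ in each city, which has weight $k-d$. Each excursion belongs to its city's secret set $K$ independently with probability $1/k$. The formula $f$ is the SUM over cities of
$$\mathrm{MAX}\Big(\text{ordinary tours},\ \mathrm{SUM}\big(K,\ \mathrm{MAX}(t,\ \mathrm{SUM}(\text{excursions outside }K))\big)\Big).$$

Suppose $S$ contains $\ell$ excursions of a city, $j$ of them in $K$. The city contributes the largest of $\ell$, of $k$ if $S$ has an ordinary tour, and of $k-d+j$ if $t\in S$. Define $r$ by letting the city contribute $\max(k,\ell)$ if $S$ has any of its tours, and $\ell$ otherwise.

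Fix $S$. A sum of independent indicators with mean at most 1 exceeds $d$ with probability at most $1/(d+1)!=n^{-\omega(1)}$. Apply this to the first $\min(k,\ell)$ excursions of $S$ in each city. We may then assume that $j\le d+\max(\ell-k,0)$ in every city, so $k-d+j\le\max(k,\ell)$.

It follows that a city contributes equally to $f(S)$ and $r(S)$, unless $t$ is its only tour in $S$. In that case the contributions differ by at most $d$. This case arises in each city independently with probability at most $1/k^2$, so we may assume it arises at most $d$ times. Hence $|f(S)-r(S)|\le\delta$.

Now let $S$ consist of $t$ and $K$ from every city. Then $f(S)-r(S)$ is the sum over cities of $\min(k,|K|)-d$, which is $(1-o(1))k^3$ with high probability. An independent copy of $f$ is almost always within $\delta$ of $r$ on this $S$. Lemma 1 applies with $D=k^3/3$. □

The discount on the special tour is what makes the construction work. Without it, one could test all the tours of a city at once.

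## 3. ELICITING ALMOST READ-ONCE FORMULAS OVER {SUM, MAX}

**THEOREM 2.** *There is a deterministic algorithm that, given a $\delta$-approximation of a read-once formula over $\{\mathrm{SUM},\mathrm{MAX}\}$, makes polynomially many value queries and outputs such a formula with error at most $\delta n^{3/4}\log^{O(1)}n$.*

The algorithm keeps a set of candidate formulas, in the manner of the halving algorithm [9] and its membership-query version [7]. It asks queries as long as some query is sure to eliminate a noticeable fraction of them. We must show that when no such query exists, most candidates are close on *all* bundles at once.

We do this in three steps. We divide the items into large classes on which most candidates are nearly additive. We bound how much two candidates can disagree about a pair of classes. Finally, we add up the disagreements.

### 3.1 Marginal values

From now on a *formula* is read-once over $\{\mathrm{SUM},\mathrm{MAX}\}$, with binary gates and with all $n$ items as leaves. We write $A\lesssim B$ for $A\le B\log^{O(1)}n$, and $y^+$ for $\max(y,0)$.

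We identify a node $v$ with the set of items below it, and write $f_v$ for its output. An item counts as its own ancestor. Item $a$ has weight $w_a$, and $w(S)=\sum_{a\in S}w_a$. As in [11], two items are *adjacent* if their least common ancestor (LCA) is a MAX node. A set is *independent* if it has no adjacent pair.

Let $\partial_af(R)=f(R\cup\{a\})-f(R\setminus\{a\})$. A node $v$ is *open* at $R$ if, at each MAX node strictly above $v$, the child containing $v$ has at least the value of the other child.

**FACT 1.**

1. *$f(R)$ is the largest weight of an independent subset of $R$. Hence $\{a\in R:\partial_af(R)>0\}$ is independent.*
2. *For each node $v$, $f=\max(f_v,\theta_v)+c_v$, where $\theta_v$ and $c_v$ depend only on items outside $v$. The function $\theta_v$ is nondecreasing in items adjacent to $v$, nonincreasing in the others, and satisfies $|\partial_b\theta_v|\le w_b$.*
3. *$\partial_a\partial_bf\le0$ if $a,b$ are adjacent, and $\partial_a\partial_bf\ge0$ otherwise.*
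4. *If $v$ is open at $R$, adding items of $v$ to $R$ changes $f$ and $f_v$ equally.*
5. *If $G\subseteq R$ is independent, then $\sum_{a\in G}(w_a-\partial_af(R))\le w(R\setminus G)$.*

PROOF. Parts 1 and 4 follow by induction on the tree. For part 2, put $\theta=0$ at the root. If $v$ has parent $u$ and sibling $v'$, put $\theta_v=\theta_u-f_{v'}$ when $u$ is a SUM, and $\theta_v=\max(\theta_u,f_{v'})$ when it is a MAX. At a leaf this gives $\partial_af=(w_a-\theta_a^+)^+$, and part 3 follows. For part 5, part 3 gives $\sum_{a\in G}\partial_af(R)\ge f(R)-f(R\setminus G)\ge w(G)-w(R\setminus G)$. □

In a *product distribution* $x$, the bundle $R$ contains each item $a$ independently with probability $x_a\le1/2$. We write $x(H)=\sum_{a\in H}x_a$. The distribution $\nu(U,p)$ has $x_a=p$ on $U$ and $x_a=0$ elsewhere.

The next fact is Bessel's inequality for the biased Fourier basis [10]. Orthogonality is used against noise in the same way in [4, 5].

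**FACT 2.** *For any function $e$ and any product distribution,*
$$\sum_ax_a(\mathbb E\,\partial_ae)^2\le2\,\mathbb Ee^2,\qquad\sum_{a<b}x_ax_b(\mathbb E\,\partial_a\partial_be)^2\le4\,\mathbb Ee^2.$$

**FACT 3.** *Let $\alpha,\beta$ be nonnegative additive set functions and let $t>0$. The items with an ancestor $v$ such that $\alpha(v)\ge t\beta(v)$ have total $\beta$-value at most $\alpha(\{1,\dots,n\})/t$.*

This holds because the maximal such nodes are disjoint. We can now state the main tool.

**LEMMA 2.** *Let $f,g$ be formulas, $x$ a product distribution, and $Q=\mathbb E(f-g)^2$. Let $H$ be a set of items of weight at most $w$ in both formulas. Put*
$$\Delta=\sum_{a\in H}x_a\,\mathbb E|\partial_af-\partial_ag|,\qquad\Gamma=\sum_{a\in H}x_a\Big(\mathbb E\,\partial_af+\mathbb E\,\partial_ag+\frac wn\Big).$$
*Then $\Delta^4\lesssim Q\,w\,x(H)^2\,\Gamma$.*

Appendix A proves this. In particular, $\Delta\lesssim n^{3/4}$ when $Q$ and $w$ are bounded.

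### 3.2 Stable sets of candidates

Take $\delta=1$ and query all singletons and pairs. A *candidate* is a formula whose weights are multiples of $1/n$ and which is within 2 of all these answers. There are $2^{O(n\log n)}$ candidates. Rounding the weights of the true formula gives a candidate $f^*$ within 2 of $\varphi$ everywhere.

The weights of an item in two candidates differ by at most 4. The quantity $f(\{a\})+f(\{b\})-f(\{a,b\})$ equals $\min(w_a,w_b)$ for adjacent items and zero otherwise. Therefore, for candidates $f$ and $g$,
$$\text{if $a,b$ are adjacent in $g$ but not in $f$, one of them has $g$-weight at most }12.\tag{1}$$

Call an item *heavy* if $\varphi(\{a\})\ge10^5$, and *light* otherwise. By (1), all candidates agree on adjacency between heavy items. By Fact 1.1, any two candidates therefore differ by $O(n)$ on every bundle.

**DEFINITION 1.** *A nonempty set $\mathcal C$ of candidates is **stable** if for every bundle $S$ there is a number $y$ such that less than an $n^{-7}$ fraction of $f\in\mathcal C$ have $|f(S)-y|>2$.*

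**LEMMA 3.** *There is $D\lesssim n^{3/4}$ such that every stable set has a subset, of at least half its size, whose members are within $D$ of one another on every bundle.*

The rest of this section proves Lemma 3 and deduces Theorem 2. Fix a stable $\mathcal C$. Let $f$ be uniform on $\mathcal C$, and let $\bar f=\mathbb E_ff$. For every $S$ we have $\Pr_f[|f(S)-\bar f(S)|>5]\le n^{-7}$.

A *test* is a distribution on bundles, and $f$ *passes* it if $\mathbb E_R(f-\bar f)^2\le36$. Since $|f-\bar f|=O(n)$, Markov's inequality shows that a fixed test is failed with probability at most $n^{-4}$. Also $\mathbb E_f\mathbb E_R(f-\bar f)^2\le36$. Tests occur only in the analysis. We will name fewer than $n^3$ of them, and none depends on $f$.

For a set $H$ of light items, Lemma 2 remains true with $\bar f$ in place of $g$, with $w=O(1)$, and with $Q=\mathbb E_g\mathbb E_R(f-g)^2$. This follows by averaging over $g\in\mathcal C$, since $(Q\Gamma)^{1/4}$ is concave. Here $\mathbb E_fQ=O(1)$.

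### 3.3 Dividing the items into classes

Each class $I$ will have a *nominal weight* $\lambda_I$ per item and a *volume* $V_I=\lambda_I|I|\ge n^{3/4}$.

**LEMMA 4.** *There is a sequence of disjoint classes of light items, with nominal weights that are powers of two and volumes at least $n^{3/4}$, such that the following hold.*

1. *The set $U_I$ of light items outside the classes before $I$ has $\bar f(U_I)\lesssim V_I$. The set $U_0$ of light items in no class has $\bar f(U_0)\lesssim n^{3/4}$.*
2. *For at least two thirds of $f\in\mathcal C$, each class splits into a **core** $G_I$ and a remainder $Z_I$, depending on $f$, so that:*
   - *$G_I$ is independent, and its weights lie in $[\lambda_I,5\lambda_I]$;*
   - *the set $Y_I\subseteq Z_I$ of items of $I$ adjacent to some item of $G_I$ has size $O(\lambda_I^{-2})$;*
   - *for numbers $\omega_a$ that do not depend on $f$,*
$$\sum_I\Big(w(Z_I)+\lambda_I|Z_I|+\sum_{a\in I}|w_a-\omega_a|\Big)\lesssim n^{3/4}.$$

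Appendix B proves this. The light classes it constructs have $n^{-1/4}\le\lambda_I\le2^{15}$.

Heavy items are simpler, because adjacency among them is known. The nominal weight of a heavy item $a$ is the smaller of $n^{1/4}$ and the largest power of two not exceeding $\varphi(\{a\})-2$. It is at least $2^{16}$. Items of nominal weight $n^{1/4}$ are *giants*. Any other heavy item of nominal weight $\lambda$ has weight in $[\lambda,5\lambda]$.

For each $\lambda$, repeatedly make a class of a largest independent set of remaining heavy items of nominal weight $\lambda$. Stop when its volume would be below $n^{3/4}$. A heavy class is its own core.

Call $f$ *typical* if it satisfies part 2 of Lemma 4 and passes all the tests we name, including the point masses on $U_0$ and the sets $U_I$. At least half of $\mathcal C$ is typical.

Typical formulas $f,g$ nearly agree on weights:
$$\sum_{a\in S}|w^f_a-w^g_a|\lesssim n^{3/4}\quad\text{if $S$ avoids $U_0$ and its heavy items are independent.}\tag{2}$$
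For light items this follows from Lemma 4. For heavy items, remove disjoint independent sets $P$ of size at least $\sqrt n$ while any remain, and name the tests $\nu(P,1/2)$. By Fact 2, each $P$ contributes $O(\sqrt{|P|})$, which sums to $O(n^{3/4})$. Fewer than $\sqrt n$ other heavy items lie in $S$, and each contributes at most 4.

**DEFINITION 2.** *Let $\eta=\log^{-2}n$. A light item $a\in G_I$ is **safe** in a typical formula if each of its ancestors $v$ satisfies*
$$w(Z_I\cap v)+\lambda_I|Z_I\cap v|\le\eta\lambda_I|G_I\cap v|.$$
*Every heavy item is safe.*

By Fact 3 and Lemma 4, the unsafe items in light classes have total weight, and total nominal weight, $\lesssim n^{3/4}$.

### 3.4 Counting disagreements

Fix typical $f$ and $g$. A pair $a,b$ is *disputed* if both items are safe in both formulas, and they are adjacent in $g$ but not in $f$. For a disputed pair $a\in I$, $b\in J$ with LCA $u$ in $g$, define
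$$y_I=\lambda_I|I\cap u|,\qquad y_J=\lambda_J|J\cap u|,\qquad\pi_{ab}=\frac{\lambda_I\lambda_J}{\max(y_I,y_J)}.$$

**LEMMA 5.** *Let $J$ be a light class. Let $I$ be another class with $\lambda_I\ge\lambda_J$, or a single giant $\{a\}$ with $\lambda_I$ taken to be $w_a^g$. The sum of $\pi_{ab}$ over disputed pairs in $I\times J$ is $\lesssim\lambda_J^{-2}$ if $I$ is light, and $\lesssim\lambda_J^{-1}$ otherwise.*

Appendix C proves this. The next lemma turns such sums into bounds on value.

**LEMMA 6.** *Let $F$ be a formula with positive weights on $U$, and let $S\subseteq U$. Then*
$$(w(S)-F(S))^2\le2F(U)\sum_{\text{adjacent }\{a,b\}\subseteq S}\frac{w_aw_b}{F_{\mathrm{LCA}(a,b)}(U)}.$$

PROOF. Use induction on the tree. For the children $i=1,2$ of the root, let $s_i$ be the weight of $S$ in child $i$, and let $\kappa_i=s_i-F_i(S)$. At a SUM, the claim follows from Cauchy–Schwarz.

At a MAX with $F_1(S)\ge F_2(S)$, the left side is $(\kappa_1+s_2)^2$. The right side is at least $\kappa_1^2+\kappa_2^2+2s_1s_2$. Since $s_1\ge\kappa_1+s_2-\kappa_2$, this is at least $(\kappa_1+s_2)^2+(s_2-\kappa_2)^2$. □

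**Proof (of Lemma 3):** Let $f,g$ be typical and let $S$ be independent in $f$. We will delete items of total weight $\lesssim n^{3/4}$ so that the rest avoids $U_0$ and is independent in $g$. By (2) and Fact 1.1, this shows that $f-g\lesssim n^{3/4}$ on every bundle. The lemma then follows by symmetry.

*Preparation.* Delete $S\cap U_0$, the light items unsafe in either formula, and the heavy non-giants in no class. Their total weight is $\lesssim n^{3/4}$. Move the giants in no class to a set $T$. There are fewer than $\sqrt n$ of them in $S$. Every $g$-adjacent pair left in $S$ is now disputed. It joins two different classes, at least one of them light.

*Pairs of classes.* Group the classes into $O(\log^2n)$ *types*, where the classes of a type share a nominal weight $\lambda$ and have volumes in a range $[V,2V)$. A type has at most $n\lambda/V$ classes.

Let $F$ be the tree of $g$ with nominal weights. Let $U_\tau$ be the union of the $g$-cores of type $\tau$. Considering the first class formed of that type shows that $F(U_\tau)\lesssim V$.

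Process the pairs of types $\tau,\tau'$ with $\lambda\ge\lambda'$ and $\tau'$ light, doing those with $\tau=\tau'$ first. For each pair, remove from $S$ a set of least nominal weight $\kappa$ that makes $S\cap U$ independent in $g$, where $U=U_\tau\cup U_{\tau'}$.

Safety gives $F_u(U)\ge\max(y_I,y_J)/2$ for each disputed pair. So Lemma 6 gives $\kappa^2\lesssim\max(V,V')\sum\pi_{ab}$, summed over disputed pairs with one item of each type. These lie in at most $n^2\lambda\lambda'/(VV')$ pairs of classes. By Lemma 5,
$$\kappa^2\lesssim\frac{n^2\,\lambda/\lambda'}{\min(V,V')}\ \text{ if $\tau$ is light},\qquad\kappa^2\lesssim\frac{n^2\lambda}{\min(V,V')}\ \text{ if $\tau$ is heavy}.$$
Both bounds are $O(n^{2+1/4-3/4})=O(n^{3/2})$.

The removed non-giants thus have true weight $\lesssim n^{3/4}$, and we delete them. We move the removed giants to $T$, which now has size $\lesssim\sqrt n$.

*Giants.* The only $g$-adjacent pairs left in $S\cup T$ join $T$ to light items. Fix a light type $\tau$. Both $T$ and $S\cap U_\tau$ are independent. So the LCAs of adjacent pairs between them are disjoint, mutually nonadjacent MAX nodes $u_c$. Each has a set $T_c\subseteq T$ in one child and a set $S_c\subseteq S\cap U_\tau$ in the other.

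Let $t_c=\min(w^g(T_c),\lambda|S_c|)$ and $\alpha_c=F_{u_c}(U_\tau)$. Then $t_c\le\alpha_c$ and $\sum_c\alpha_c\lesssim V$. Treating each giant on its own, we have $\pi_{ab}\ge\lambda\min(1,w_a^g/(2\alpha_c))$ on $T_c\times S_c$. These numbers sum to at least $t_c^2/(2\alpha_c)$. By Lemma 5,
$$\sum_c\frac{t_c^2}{\alpha_c}\lesssim|T|\cdot\frac{n\lambda}V\cdot\frac1\lambda\lesssim\frac{n^{3/2}}V.$$
Cauchy–Schwarz gives $\sum_ct_c\lesssim n^{3/4}$. Delete the lighter of $T_c$ and $S_c$ for each $c$, at cost $O(t_c)$. After doing this for each light type, $S\cup T$ is independent in $g$. □

**Proof (of Theorem 2):** Start with all candidates in $\mathcal C$ and an empty list. Repeat the following until $\mathcal C$ is empty.

1. If $\mathcal C$ is not stable, query a bundle that shows this. Remove the candidates more than 2 from the answer, which are at least an $n^{-7}$ fraction.
2. If $\mathcal C$ is stable, use exhaustive search to find a member that is everywhere within $D$ of at least half of $\mathcal C$. It exists by Lemma 3. Add it to the list and remove those candidates.

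This takes $O(n^8\log n)$ queries and lists $O(n\log n)$ formulas. Since $f^*$ can be removed only in step 2, some listed formula is everywhere within $D+2$ of $\varphi$.

While two listed formulas differ by more than $2D+4$ on some bundle, query it and strike those more than $D+2$ from the answer. Each such query strikes at least one formula, and the good formula survives. Any survivor has error at most $3D+6$. □

## 4. CONCLUSIONS AND FUTURE WORK

With polynomially many value queries, a deviation from additivity grows by a factor of about $n^{1/2}$. We have shown that allowing MAX gates raises this factor to $n^{3/4}$, up to logarithms, and that depth beyond five raises it no further. One ALL gate raises it to at least about $n$.

Our upper bound concerns the burden on the person answering. We do not know whether the same error can be reached in polynomial time, and we have not tried to reduce the number of queries or the logarithmic factors. The exponent for the $\mathrm{MAX}_k$ gates of [11] also remains open.

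## APPENDIX

## A. COMPARING MARGINAL VALUES

We use the $L^1$ Poincaré inequality on the cube. Estimates (4) and (5) below adapt the standard total-influence and level-one bounds for monotone functions [10].

**THEOREM 3 (BEN EFRAIM AND LUST-PIQUARD [2]; see also [8]).** *There is an absolute constant $C$ such that every real function $\psi$ on $\{0,1\}^m$ satisfies, under the uniform distribution,*
$$\mathbb E|\psi-\mathbb E\psi|\le C\,\mathbb E\Big(\sum_b(\partial_b\psi)^2\Big)^{1/2}.$$

**Proof (of Lemma 2):** Suppose first that $x_a=1/2$ on $H$. We claim that for $F\in\{f,g\}$,
$$\sum_{a\in H}\mathbb E\Big(\sum_{b\in H}(\partial_a\partial_bF)^2\Big)^{1/2}\lesssim\sqrt{w|H|\Gamma}.\tag{3}$$

Every set $P$ of at least two items has a node $v$ of $F$ containing between one third and two thirds of it. Split $H$ recursively in this way. There are $O(\log n)$ levels, and every pair is separated once.

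Consider the split of $P$ at $v$, and put $\sigma=F_v-\theta_v$. Then $F=\sigma^++\theta_v+c_v$. For $a,b$ on opposite sides, $\partial_a\partial_bF=\partial_a\partial_b(\sigma^+)$ and $\partial_a\sigma$ does not depend on $b$. Hence
$$|\partial_a\partial_bF|\le|\partial_a\sigma|\cdot\mathbf 1[|\sigma|\le2w]\le|\partial_a\psi|,$$
where $\psi$ is $\sigma$ truncated to $[-3w,3w]$. Each $\partial_a\psi$ has constant sign by Fact 1.2. So Fact 2 gives
$$\sum_{a\in P}\mathbb E|\partial_a\psi|=O\big(w\sqrt{|P|}\big).\tag{4}$$

By Fact 1.3, $\sum_{b\in P}\mathbb E|\partial_b\partial_aF|=2\,\mathbb E[\partial_aF\cdot X]$, where $X$ is a sum of $|P|$ independent uniform signs. We have $0\le\partial_aF\le w$, and $X\le3\sqrt{|P|\ln n}$ except with probability $n^{-4}$. Therefore
$$\sum_{b\in P}\mathbb E|\partial_a\partial_bF|\lesssim\sqrt{|P|}\,(\mathbb E\,\partial_aF+w/n).\tag{5}$$

The pairs separated by this split contribute to (3) at most
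$$\sum_{a\in P}\mathbb E\Big(|\partial_a\psi|\sum_{b\in P}|\partial_a\partial_bF|\Big)^{1/2}\lesssim\sqrt{w|P|\Gamma_P},$$
by Cauchy–Schwarz, (4) and (5). Here $\Gamma_P$ is the part of $\Gamma$ due to $P$. The sets $P$ in one level are disjoint, so another use of Cauchy–Schwarz gives (3).

Next fix $\rho\in(0,1]$ and let $e=f-g$. Let $T$ contain each item of $H$ independently with probability $\rho$. Let $A_T$ denote averaging over the presence of the items in $T$. Theorem 3 on the coordinates in $T$, Jensen's inequality over $T$, and (3) give
$$\sum_{a\in H}\mathbb E|\partial_aF-A_T\partial_aF|\lesssim\sqrt{\rho w|H|\Gamma}.$$

Fact 2 on the same coordinates gives $\sum_{a\in T}(A_T\partial_ae)^2\le4A_T(e^2)$. The function $A_T\partial_ae$ does not depend on whether $a\in T$, so $\rho\sum_{a\in H}\mathbb E(A_T\partial_ae)^2\le4Q$. Combining the two bounds,
$$\Delta\lesssim\sqrt{\rho w\,x(H)\Gamma}+\sqrt{x(H)Q/\rho}.\tag{6}$$

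For general $x$, first keep each $a\in H$ with probability $2x_a$, and then include each kept item with probability $1/2$. Apply (6) to the kept items and average. By Cauchy–Schwarz, (6) holds for $x$ as well.

If $Q\le w\Gamma$, take $\rho=\sqrt{Q/(w\Gamma)}$, or let $\rho\to0$ if $Q=0$. Otherwise use $\Delta\le\Gamma\le3w\,x(H)$, which gives $\Delta^4\le9x(H)^2(w\Gamma)^2\le9x(H)^2w\Gamma Q$. □

## B. FINDING THE LIGHT CLASSES

**Proof (of Lemma 4):** Let $U$ be the set of light items not yet in a class, and let $V=\bar f(U)$. We form a class whenever $V\ge n^{3/4}\log^Cn$. The constant $C$ is chosen large enough to dominate the factors hidden in Steps 1–3, which do not depend on it. Let $\zeta>0$ be a small constant.

*Step 1: a set that is mostly independent.* The mean of $\bar f$ under $\nu(U,p)$ is $O(1)$ at $p=1/n$. By Fact 1.1, it is at least $V/2$ at $p=1/2$. Its derivative in $p$ is $\sum_{a\in U}\mathbb E\,\partial_a\bar f$. So for some $p\le1/2$,
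$$\mathbb E_R\sum_{a\in R}\partial_a\bar f(R)\gtrsim V.$$
At this $p$, Lemma 2 gives $\mathbb E_R\mathbb E_f\sum_{a\in R}|\partial_af-\partial_a\bar f|\lesssim n^{3/4}$.

Let $W$ be the set of $a\in R$ with $\Pr_f[\partial_af(R)=0]\le\zeta$. Each $a\in R\setminus W$ has $\mathbb E_f|\partial_af(R)-\partial_a\bar f(R)|\ge\zeta\,\partial_a\bar f(R)$. We can therefore fix $R$ with $\sum_{a\in W}\partial_a\bar f(R)\gtrsim V$.

The set $C_f=\{a\in W:\partial_af(R)>0\}$ is independent in $f$. It omits each item of $W$ with probability at most $\zeta$. Its mean weight $M=\mathbb E_fw(C_f)$ satisfies $M\gtrsim V$.

*Step 2: reducing the number of exceptions.* Under $\nu(W,p)$, put $\gamma_a^f=\mathbb E_R\partial_af$ and $\gamma_a=\mathbb E_f\gamma_a^f$. Define the nonnegative quantities
$$\ell(p)=\mathbb E_f\sum_{a\in C_f}(w_a-\gamma_a^f),\qquad s(p)=\mathbb E_f\sum_{a\in W\setminus C_f}\gamma_a^f.$$
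Then $\sum_{a\in W}\gamma_a=M-\ell+s$. Fact 2 gives $\mathbb E_f\sum_{a\in W}|\gamma_a^f-\gamma_a|=O(\sqrt{n/p})$. Hence $s\le\zeta(M+s)+O(\sqrt{n/p})$.

The integral of $\sum_{a\in W}\gamma_a$ over $0\le p\le1/2$ is the mean of $\bar f$ under $\nu(W,1/2)$, which is at least $M/2$. So $\int\ell\le\int s=O(\zeta M)$. Fix $p\in[1/4,1/2]$ with $\ell+s=O(\zeta M)$. Then $\sum_{a\in W}\gamma_a\ge M/2$, and
$$\sum_{a\in W}\mathbb E_f\mathbb E_R|\partial_af-\gamma_a|\le2(\ell+s)+O(\sqrt n)=O(\zeta M).$$

For small $\zeta$, the items with $\mathbb E_f\mathbb E_R|\partial_af-\gamma_a|\le\gamma_a/40$ therefore have $\sum\gamma_a\ge M/4$. Discard those with $\gamma_a<M/(8n)$ and sort the rest into dyadic ranges. This gives a set $K$ of such items with $\gamma_a\in[\mu,2\mu]$ and $\mu|K|\gtrsim V$. In particular $\mu\ge n^{-1/4}$.

Let $B_f$ be the set of $a\in K$ with $\mathbb E_R|\partial_af-\gamma_a|>\gamma_a/10$. Each item of $K\setminus B_f$ has weight at least $0.9\mu$, and has zero marginal value with probability at most $1/10$. Two such items are both present with positive marginal values with probability at least $p^2-p/5>0$. So $K\setminus B_f$ is independent, by Fact 1.1.

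For $a\in B_f$ we have $\mathbb E_R|\partial_af-\partial_a\bar f|\ge\gamma_a/10-\gamma_a/40$. Apply Lemma 2 to $f$ and $\bar f$ with $H=B_f$. Then $\Delta=\Omega(\mu|B_f|)$ and $\Gamma=O(\Delta)$, so $\mu^3|B_f|\lesssim Q$. Thus $\mathbb E_f|B_f|\lesssim\mu^{-3}$.

*Step 3: the weights.* Under the test $\nu(K,1/2)$, put $\omega_a^f=\mathbb E_R\partial_af$ and $\omega_a=\mathbb E_f\omega_a^f$. Fact 1.5 gives $\sum_{a\in K\setminus B_f}(w_a-\omega_a^f)\le w(B_f)$. With Fact 2, this yields
$$\mathbb E_f\Big[|B_f|+\sum_{a\in K}|w_a-\omega_a|\Big]\lesssim\mu^{-3}+\sqrt n.\tag{7}$$

The right side is at most $2n^{3/4}$. By the choice of $C$, at least half of $K$ therefore has $\omega_a\ge\mu/2$. Let $I$ be the most populous range $\omega_a\in[2\lambda,4\lambda)$ among these items, with $\lambda$ a power of two. Put $\lambda_I=\lambda$. Then $V_I\gtrsim V$ and $V_I\ge n^{3/4}$.

*Step 4: the core.* Let $G'$ be the set of $a\in I\setminus B_f$ with $|w_a-\omega_a|\le\lambda$. Obtain $G_I$ from $G'$ by removing each item that has an ancestor $v$ with $|B_f\cap v|\ge\lambda|G'\cap v|/\log^2n$. Then $G_I$ is independent, with weights in $[\lambda,5\lambda]$. By Fact 3, $w(Z_I)+\lambda|Z_I|$ is $\lesssim$ the bracketed quantity in (7).

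Suppose $z\in I$ is adjacent to $a\in G_I$, with LCA $u$. The child containing $z$ meets $K$ only in $B_f$, and $1\le|B_f\cap u|<\lambda|G'\cap u|/\log^2n$. Under $\nu(K,1/2)$, at least a quarter of $G'\cap u$ is present with probability at least $1-1/n$. The child containing $a$ then outweighs all of $B_f\cap u$, so $\partial_zf=0$.

Hence $\omega_z^f=O(1/n)\le\lambda$, whereas $\omega_z\ge2\lambda$. If $f$ passes the test, Fact 2 allows only $O(\lambda^{-2})$ such items $z$.

Finally, sum (7) over the $O(n^{1/4})$ classes. Each has $\mu^{-3}\lesssim(|I|/n^{3/4})^3$, so the total is $\lesssim n^{3/4}$. Markov's inequality completes the proof. □

## C. COMPARING TWO CLASSES

We first show that sparse exceptions seldom block an item.

**LEMMA 7.** *Let $G,Z$ be disjoint sets, let $a\in G$, and let $x$ be a product distribution. Suppose every ancestor $v$ of $a$ satisfies*
$$\sum_{z\in Z\cap v}x_z(w_z+\lambda)\le\eta\lambda\,x(G\cap v).\tag{8}$$
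*Then with probability $1-o(1)$, every such $v$ satisfies $2w(R\cap Z\cap v)\le\lambda|(R\cap G\cap v)\setminus\{a\}|$.*

PROOF. The highest ancestor with $x(G\cap v)\le100\ln n$ has $x(Z\cap v)=o(1)$, so it almost always contains no item of $R\cap Z$. By a Chernoff bound, all higher ancestors have $|(R\cap G\cap v)\setminus\{a\}|\ge x(G\cap v)/4$, with probability $1-o(1)$.

Sort these higher ancestors into $O(\log n)$ dyadic ranges of $x(G\cap v)$. Apply Markov's inequality to the highest node of each range. Except with probability $O(\eta)$, we get $w(R\cap Z\cap v)\le\lambda x(G\cap v)/8$ throughout that range. The total failure probability is $o(1)$. □

When the conclusion holds we say that $a$ is *cleared*. A safe item of $I$ satisfies (8) with $G_I$, $Z_I$ and $\lambda_I$ whenever $x$ is constant on $I$. We use this instance in C.1 and C.2.

We now prove Lemma 5. Call a disputed pair *thin* if $\min(y_I,y_J)\le\lambda_I\log n$, and *thick* otherwise. If $I$ is a single giant, all pairs are thin. Trees, weights and cores refer to $g$ unless we say otherwise.

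The densities $p,q$ below are powers of two in $[n^{-2},1/2]$, and we name the tests for all such choices. It suffices to bound the contribution of each choice. We often use the fact that safety gives $w(J\cap u)\le6y_J$.

### C.1 Thin pairs

For a thin pair $a,b$, let $q$ and $p$ be the largest powers of two with
$$q\le\frac{\lambda_I}{100y_I},\qquad p\le\min\Big(\frac12,\frac{\lambda_I}{200y_J}\Big).$$
The test has density $q$ on $I$, density $p$ on $J$, and no other items. Let $R'=R\setminus\{a,b\}$. With probability at least $1/2$, all of the following hold:

- $a$ and $b$ are cleared;
- $R'$ contains no item of $I\cap u$;
- $w(R'\cap J\cap u)\le\lambda_I/2$.

In this event $b$ is open at $R'$. At MAX ancestors up to $u$, the other child has only items of $Z_J$ present, and $b$ is cleared. At a MAX ancestor above $u$, the other child has only items of $Z_I\cup Z_J$ present. They weigh no more than the heavier of the two sets of core items present. Thus $\partial_bg(R')=w_b$.

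On the other hand, $\partial_bg(R'\cup\{a\})\le\partial_bg_u(R'\cup\{a\})\le(w_b-\lambda_I/2)^+$. So $\partial_a\partial_bg\le-\lambda_J/2$ in this event. We always have $\partial_a\partial_bg\le0\le\partial_a\partial_bf$. Hence $\mathbb E\,\partial_a\partial_b(f-g)\ge\lambda_J/4$.

By Fact 2, the pairs assigned to this test satisfy $\sum pq\lambda_J^2=O(1)$. Thinness gives $pq\gtrsim\lambda_I/\max(y_I,y_J)=\pi_{ab}/\lambda_J$. So thin pairs contribute $\lesssim\lambda_J^{-1}$.

### C.2 Thick pairs with a heavy class

Here we merge heavy items into groups that act as single items. By (1), we may assume $\lambda_J\le12$, so core items of $J$ weigh at most 60.

For $a,a'\in I$, write $a\sim a'$ if for some $p$ we have $\Pr[\partial_a\partial_{a'}\bar f(R)>100]\ge1/4$ under $\nu(J,p)$. The *groups* are the connected components of this relation. Name the four tests $R\cup X$ with $X\subseteq\{a,a'\}$. For typical $F$, the function $\partial_a\partial_{a'}(F-\bar f)$ has $L^2$ norm at most 24. So it exceeds 100 in absolute value with probability below $0.06$.

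*Members of a group have the same safe neighbors in $J$, in every typical $F$.* Suppose a safe $b$ is adjacent to $a$ but not to $a'$. Then the LCA of $a,a'$, which is a SUM node, contains $b$. It is open whenever $b$ is cleared, and then $\partial_a\partial_{a'}F=0$. So $a\not\sim a'$.

*For a thick pair $a,b$, the set $I\cap u$ is a group.* Let $a'$ be another item of $I\cap u$. Choose $p$ with $p\,w(G_J\cap u)\in[5000,10000]$. By Chebyshev's inequality, safety and Lemma 7, the following hold with probability at least $0.9$:
$$2500\le g_u(R)\le15100<\lambda_I,\qquad w(R\cap Z_J\cap u)\le100,\qquad u\text{ is open}.$$
The child of $u$ containing $a,a'$ meets $J$ only in $Z_J$. So $g_u(R\cup\{a\})\le w_a+100$, and likewise for $a'$. Also $g_u(R\cup\{a,a'\})\ge w_a+w_{a'}$. Hence $\partial_a\partial_{a'}g\ge2300$, and $a\sim a'$.

Conversely, every member of $a$'s group is adjacent to $b$ and not to $a$, so it lies in $u$.

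Now use a test that includes each whole group independently with probability $1/2$, and each item of $J$ with probability $p$. For a thick pair $a,b$, let $X=I\cap u$. Take the largest $p\le\min(1/2,y_I/(200y_J))$.

With probability at least $1/2$, $b$ is cleared and the other items of $R\cap J\cap u$ weigh at most $y_I/2$. Adding $X$ then lowers $\partial_bg$ from $w_b$ to zero. Adding $X$ never raises $\partial_bg$. In $f$, no member of $X$ is adjacent to $b$, so adding $X$ never lowers $\partial_bf$.

Fact 2, with each group treated as one variable, gives $\sum_{(X,b)}p\lambda_J^2=O(1)$ over the pairs assigned to this test. Since $\sum_{a\in X}\pi_{ab}=O(p\lambda_J)$, these pairs contribute $\lesssim\lambda_J^{-1}$.

### C.3 Thick pairs with a light class

Here we tune the test so that either child of $u$ may win. In $g$, the marginal values of $a$ and $b$ then exclude each other. In $f$, they are nearly independent.

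Let $u$ be the LCA of a thick pair. Its children $u_1,u_2$ contain $A=G_I\cap u$ and $B=G_J\cap u$ respectively. Neither child contains core items of both classes, so distinct such nodes are disjoint. Let $z=\min(y_I,y_J)/400$. Assign to $u$ the densities $q,p$ for which $qy_I$ and $py_J$ lie in $(z,2z]$.

The test for $q,p$ is supported on $I\cup J$ and has density $p$ on $J$. On $I$, choose $x_a\in[q/100,100q]$ to minimize $\mathbb E\bar f-\lambda_Ix(I)/2$. At the minimum,
$$\mathbb E\,\partial_a\bar f<\lambda_I/2\ \Rightarrow\ x_a=100q,\qquad\mathbb E\,\partial_a\bar f>\lambda_I/2\ \Rightarrow\ x_a=q/100.\tag{9}$$

The *mass* of an item $c$ in class $C\in\{I,J\}$ is $x_c\lambda_C$. The sum of $\pi$ over the pairs at $u$ that contain $c$ is at most a constant times its mass. So it suffices to find a set of mass $\lesssim\lambda_J^{-2}$ meeting all disputed pairs assigned to this test.

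Call $c\in C$ *bad* in any of these cases:

- In $f$ or in $g$, it is a core item that violates (8) with that formula's $G_C$, with $Z=Y_I\cup Y_J$, and with $\lambda=\lambda_C$.
- It is a core item in both formulas, and $\mathbb E|\partial_cf-\partial_cg|>\eta\lambda_C$.
- It has $|\mathbb E\,\partial_cg-\mathbb E\,\partial_c\bar f|>\lambda_C/10$.

The first kind has mass $\lesssim\lambda_J^{-2}$, by Fact 3 and Lemma 4. For the set $H\subseteq C$ of the second kind, Lemma 2 with $w=5\lambda_C$ gives $x(H)\lesssim\lambda_C^{-2}$. Fact 2 gives the same bound for the third kind. So the bad items have total mass $\lesssim\lambda_J^{-2}$.

Take all bad items. Also take all of $A$ whenever at least a $10^{-5}$ fraction of $A$ is bad. This raises the mass by only a constant factor. Suppose that some disputed pair $a,b$, with LCA $u$, is missed. We derive a contradiction.

*Near-ties are rare.* Put $\sigma=g_{u_1}-g_{u_2}$, and let $c\in A\cup B$ not be bad. At each MAX ancestor of $c$ other than $u$, every item of $I\cup J$ in the other child is adjacent to a core item of its own class. So it lies in $Y_I\cup Y_J$. By Lemma 7, with probability $1-o(1)$ we have $|\partial_c\sigma|=w_c$ and $\partial_cg=\partial_cg_u$.

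Let $\psi$ be $\sigma$ truncated to $[-15\lambda_I,15\lambda_I]$. Each such $c\in A$ has
$$\mathbb E\,\partial_c\psi\ge\lambda_I\big(\Pr[|\sigma|\le10\lambda_I]-o(1)\big).$$
By thickness, these items have $\sum x_c=\Omega(\log n)$. So Fact 2 forces $\Pr[|\sigma|\le10\lambda_I]=o(1)$. Consequently, for each $c$ that is not bad, with probability $1-o(1)$,
$$\partial_cg=w_c\mathbf 1[\sigma>0]\ \text{ if }c\in A,\qquad\partial_cg=w_c\mathbf 1[\sigma<0]\ \text{ if }c\in B.\tag{10}$$

*Each child wins with constant probability.* Let $P=\Pr[\sigma>0]$. By safety, the items of $Z_I\cup Z_J$ present in $u$ have mean weight $o(z)$.

Suppose $P<1/20$. By (9) and (10), every $c\in A$ that is not bad has $x_c=100q$. Chebyshev's inequality then gives $g_{u_1}\ge90z$ with probability $1-o(1)$. Since $\mathbb Eg_{u_2}\le13z$, Markov's inequality gives $P>0.8$, a contradiction.

Suppose $P>9/10$. Then those items have $x_c=q/100$, so $\mathbb Eg_{u_1}\le0.12z$. Also $g_{u_2}\ge0.9z$ with probability $1-o(1)$. This gives $P<0.2$, again a contradiction. So $1/20\le P\le9/10$.

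*The contradiction.* Consider the events $\partial_af>\lambda_I/2$ and $\partial_bf>\lambda_J/2$. Since $a,b$ are not bad, (10) shows that these agree with $\sigma>0$ and $\sigma<0$, up to probability $o(1)$. Each has probability at least $1/20-o(1)$, and their intersection has probability $o(1)$.

In $f$, however, the LCA of $a,b$ is a SUM node, with children $v_1\ni a$ and $v_2\ni b$. At each MAX node above it, the other child is adjacent to both $a$ and $b$. So that child meets $I\cup J$ only in $f$'s sets $Y_I\cup Y_J$. By Lemma 7, with probability $1-o(1)$ we have $\partial_af=\partial_af_{v_1}$ and $\partial_bf=\partial_bf_{v_2}$.

These two functions depend on disjoint sets of items, so they are independent. The intersection of the two events therefore has probability at least $1/400-o(1)$. This contradiction shows that thick pairs contribute $\lesssim\lambda_J^{-2}$, and completes the proof of Lemma 5. □
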